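\documentclass{article}

\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\nset}{\mathbb{N}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Xsp}{\mathsf{X}}
\newcommand{\Ysp}{\mathsf{Y}}
\newcommand{\Asp}{\mathsf{A}}
\newcommand{\Wsp}{\mathsf{W}}
\newcommand{\Hsp}{\mathsf{H}}
\newcommand{\Zsp}{\mathsf{Z}}
\newcommand{\lip}{\mathcal{L}(\mathcal{Z})}
\newcommand{\Kcl}{\mathcal{K}}
\newcommand{\eqdef}{\coloneqq}

\title{Geometric Ergodicity in Online Variational Estimation\\ via a One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

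\begin{document}

\maketitle

\begin{abstract}
This article concerns the Markov chain that underlies online variational
learning in state-space models. Its state includes the three functions from
which the evidence lower bound and its gradients are computed. Chagneux,
Muller, Gloaguen, Le Corff and Olsson proved that this chain is geometrically
ergodic on a class of Lipschitz test functions. We give a short,
self-contained proof of their theorem, under the same assumptions and with the
same range of rates. We exhibit a set of test functions that the transition
kernel shrinks by a fixed factor in a single step, so that the recursions
never have to be unrolled. The constants are explicit and depend on the
initial functions only through their oscillations.
\end{abstract}

\section{Introduction}

In a \emph{state-space model} (SSM), a hidden Markov chain $(X_t)_{t\in\nset}$
is seen through noisy observations $(Y_t)_{t\in\nset}$. \emph{Online
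variational learning} fits a model parameter $\theta$, together with a
parameter $\phi$ describing an approximate posterior, by following the
gradient of the \emph{evidence lower bound} (ELBO) while the data arrive. In
the method of \citet{CMGLO}, the past is summarized by an auxiliary state
$a_t$ and three functions $h_t,u_t,v_t$. The long-run behavior of the gradient
is thus governed by the \emph{extended chain}
$Z_t=(X_t,Y_t,a_t,h_t,u_t,v_t)$.

The main theorem of \citet[Theorem~4.5]{CMGLO} says that this chain forgets
its starting point geometrically fast, uniformly in $(\theta,\phi)$. Their
proof, the only one we know of, works with whole trajectories. It forms the
$t$-fold compositions of the three updates, finds a closed formula for $u_t$,
and derives a forgetting bound for each composition. The recursions are then
restarted at every intermediate time. This splits the quantity of interest
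into six groups of path integrals, which are estimated and summed.

We show that it is enough to examine one transition. Our contributions are the
following.
\begin{itemize}
\item We treat $(h,u,v)$ as a single variable. Once $h$ is given a large
  enough weight, its update is a strict contraction
  (Lemma~\ref{lem:update}). This replaces the compositions, the closed
  formula, and the three forgetting bounds.
\item We define a set $\Kcl$ of test functions such that the kernel $T$ of the
  extended chain satisfies $T\Kcl\subset\rho\Kcl$ with $\rho<1$
  (Lemma~\ref{lem:kernel}). This replaces the restart decomposition and all
  path integrals.
\item We obtain the full theorem by iterating this inclusion. No external
  ergodic theorem or coupling construction is used.
\end{itemize}

\section{Related work}

\emph{Extended chains in SSMs.} \citet{LGM} proved geometric ergodicity of the
chain made of a hidden Markov model, its prediction filter and the gradient of
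that filter, and \citet{TD} treated general state spaces. \citet{MMO} use such
a chain to define an asymptotic variational objective. The restart
decomposition mentioned above comes from \citet{TD}.

\emph{Backward variational inference.} The backward factorization of the
variational posterior is due to \citet{CSRD}. The variational family, the
assumptions and the theorem considered here are those of \citet{CMGLO}. From
their proof we keep the elementary inputs, namely the minorization of the
backward kernel, the centering of the score and a Cauchy--Schwarz bound. We
also keep their construction of the limit by summing increments. What changes
is the entire argument between these inputs and that last step.

\emph{Contraction in adapted norms.} Following the Lipschitz constant of a
test function under a Markov operator goes back to \citet{DF}. We borrow from
\citet{HM} the idea of tuning a weight until a single step becomes a strict
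contraction, which they use to prove Harris' theorem. That theorem needs a
minorization of the kernel of the whole chain, which is not assumed here.
\citet{CH} study, by coupling, the related situation of contracting dynamics
switched by a finite-state process.

\section{Model and background}
\label{sec:model}

We recall the setting of \citet{CMGLO} in a notation without time indices. Let
$\Xsp=\rset^{d_x}$ and $\Ysp=\rset^{d_y}$. For $\theta\in\Theta$, the model has
transition density $m^\theta$ and emission density $g^\theta$. The data
$(X_t,Y_t)_{t\in\nset}$ come from an SSM that may lie outside this family. For
a scalar or vector-valued function $k$, we write $\|k\|_\infty=\sup_x|k(x)|$
and $\osc(k)=\sup_{x,x'}|k(x)-k(x')|$, where $|\cdot|$ is the Euclidean norm.

\paragraph{The variational kernels.}
Given $\phi\in\Phi$, an auxiliary state evolves in a measurable space $\Asp$
according to $a_{t+1}=\mathcal{A}^\phi(a_t,Y_{t+1})$. Each $a\in\Asp$
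determines a probability density $\nu_a^\phi$ on $\Xsp$, the variational
filter. A positive potential $\psi^\phi$ turns it into the backward kernel
\begin{equation}
\label{eq:Q}
Q_a(x,\rmd\xi)\eqdef q_a^\phi(x,\xi)\,\rmd\xi,
\qquad
q_a^\phi(x,\xi)\eqdef
\frac{\nu_a^\phi(\xi)\,\psi^\phi(\xi,x)}
     {\int\nu_a^\phi(\xi')\,\psi^\phi(\xi',x)\,\rmd\xi'} .
\end{equation}
We put $Q_ak(x)\eqdef\int k(x,\xi)\,Q_a(x,\rmd\xi)$, with the convention that
functions of one variable are evaluated at $\xi$. The ELBO increment and the
score are
\[
\ell_{a,y}(x,\xi)\eqdef
\log\frac{m^\theta(\xi,x)\,g^\theta(x,y)}{q_a^\phi(x,\xi)},
\qquad
\sigma_a(x,\xi)\eqdef\nabla_\phi\log q_a^\phi(x,\xi).
\]
The densities $q_a^\phi(x,\cdot)$ belong to an exponential family, and
differentiating $\int q_a^\phi(x,\xi)\,\rmd\xi=1$ under the integral gives the
usual identity
\begin{equation}
\label{eq:score}
Q_a\sigma_a=0 .
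\end{equation}
This regularity is part of the setting: \citet[Appendix~B]{CMGLO} already use
\eqref{eq:score} to derive the recursion for $u_t$ below.

\paragraph{The extended chain.}
Let $\Hsp$ be the vector space of triples $\tau=(h,u,v)$ of bounded measurable
functions on $\Xsp$, where $h$ is real-valued and $u$ and $v$ have the
dimensions of $\phi$ and $\theta$. The statistics $\tau_t=(h_t,u_t,v_t)$ are
updated by $\tau_{t+1}=F_{a_t,Y_{t+1}}(\tau_t)$, where
\begin{equation}
\label{eq:F}
F_{a,y}(h,u,v)\eqdef
\Bigl(Q_a(h+\ell_{a,y}),\;
      Q_a\bigl(u+\sigma_a\{h+\ell_{a,y}\}\bigr),\;
      Q_a(v+\nabla_\theta\ell_{a,y})\Bigr).
\end{equation}
The process $W_t\eqdef(X_t,Y_t,a_t)$ is a Markov chain on
$\Wsp\eqdef\Xsp\times\Ysp\times\Asp$, whose kernel is denoted by $S^\phi$. The
extended chain $Z_t=(W_t,\tau_t)$ lives on $\Zsp\eqdef\Wsp\times\Hsp$. As in
\citet{CMGLO}, this space carries a product $\sigma$-field $\mathcal{Z}$ for
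which the update is understood to be measurable. Writing $w=(x,y,a)$ and
$\tilde w=(\tilde x,\tilde y,\tilde a)$, the kernel of $(Z_t)_{t\in\nset}$ is
\begin{equation}
\label{eq:T}
T^{\theta,\phi}f(w,\tau)
=\int f\bigl(\tilde w,F_{a,\tilde y}(\tau)\bigr)\,S^\phi(w,\rmd\tilde w).
\end{equation}

\section{Geometric ergodicity of the extended chain}

\paragraph{Assumptions and test functions.}
The next three conditions are Assumptions~4.2--4.4 of \citet{CMGLO}.

\begin{assumption}
\label{ass:erg}
For some probability measure $\pi$ on $\Wsp$ and some $\alpha\in(0,1)$, the
bound $\|(S^\phi)^t(w,\cdot)-\pi\|_{\mathsf{TV}}\le\alpha^t$ holds for all
$t\ge1$, $\phi\in\Phi$ and $w\in\Wsp$.
\end{assumption}

\begin{assumption}
\label{ass:mom}
For some $c>0$ and all $\theta,\phi,a,x,y$,
\[
Q_a(|\sigma_a|^2)(x)\le c^2,\qquad
Q_a(|\ell_{a,y}|^2)(x)\le c^2,\qquad
Q_a(|\nabla_\theta\ell_{a,y}|)(x)\le c .
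\]
\end{assumption}

\begin{assumption}
\label{ass:pot}
For some $0<\varepsilon^-<\varepsilon^+<\infty$, every potential $\psi^\phi$
takes its values in $[\varepsilon^-,\varepsilon^+]$. We set
$\varepsilon\eqdef\varepsilon^-/\varepsilon^+$.
\end{assumption}

A measurable function $f:\Zsp\to\rset$ belongs to the class $\lip$ if there is
a bounded measurable $\varphi$ on $\Wsp$ such that, for all $w$,
$\tau=(h,u,v)$ and $\tau'=(h',u',v')$,
\begin{equation}
\label{eq:lip}
\begin{aligned}
|f(w,\tau)|&\le\varphi(w),\\
|f(w,\tau)-f(w,\tau')|&\le
\varphi(w)\bigl\{\osc(h-h')+\osc(u-u')+\osc(v-v')\bigr\}.
\end{aligned}
\end{equation}

\paragraph{Main result.}
Choose any $\rho$ with $\max(\alpha,1-\varepsilon)<\rho<1$. Define the
constants
\begin{equation}
\label{eq:constants}
\lambda\eqdef1+\frac{2c}{\rho-(1-\varepsilon)},\qquad
B\eqdef2c(\lambda+c+1),\qquad
D\eqdef4+\frac{4B}{\rho-\alpha},
\end{equation}
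and the seminorm
\[
N(h,u,v)\eqdef\lambda\osc(h)+\osc(u)+\osc(v)
\]
on $\Hsp$. None of these depends on $(\theta,\phi)$.

\begin{theorem}[\citealp{CMGLO}, Theorem~4.5, with explicit constants]
\label{th:main}
Let Assumptions~\ref{ass:erg}--\ref{ass:pot} hold. For all
$(\theta,\phi)\in\Theta\times\Phi$, $t\in\nset$, $f\in\lip$, and all
$z=(w,\tau)$ and $z'=(w',\tau')$ in $\Zsp$,
\begin{equation}
\label{eq:main1}
\bigl|(T^{\theta,\phi})^tf(z)-(T^{\theta,\phi})^tf(z')\bigr|
\le\bigl\{D+N(\tau)+N(\tau')\bigr\}\,\|\varphi\|_\infty\,\rho^t .
\end{equation}
Furthermore, the pointwise limit
$\Pi^{\theta,\phi}f\eqdef\lim_{t\to\infty}(T^{\theta,\phi})^tf$ exists, is a
constant function, and satisfies
\begin{equation}
\label{eq:main2}
\bigl|(T^{\theta,\phi})^tf(z)-\Pi^{\theta,\phi}f\bigr|
\le\frac{D+B+2N(\tau)}{1-\rho}\,\|\varphi\|_\infty\,\rho^t .
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
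\end{proof}

The prefactors in \eqref{eq:main1} and \eqref{eq:main2} provide the
functionals $\zeta$ and $\bar\zeta$ of the original statement, and the
admissible rates $\rho$ are those reached by the original proof. The map
$\Pi^{\theta,\phi}$ is linear and positive, with $\Pi^{\theta,\phi}1=1$. It is
exactly the kernel on $\Zsp\times\lip$ of \citet[Appendix~C]{CMGLO}, who define
it by the same limit. Appendix~\ref{app:discussion} adds that it can be
represented by a probability measure.

\paragraph{Why one step suffices.}
The dynamics is triangular: $W_t$ drives $\tau_t$ and $h_t$ drives $u_t$, with
no feedback in either case. Taken alone, each level forgets at rate $\alpha$
or $1-\varepsilon$, which is strictly below $\rho$. The remaining room can
absorb a cross term of any size, provided the driving level has a large
weight. The weight $\lambda$ absorbs the effect of $h$ on $u$, and the weight
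$D$ absorbs the effect of $w$ on $\tau$.

\section{Conclusion}

Geometric ergodicity of the extended chain follows from two one-step
estimates, one for the update of the statistics and one for the transition
kernel. The second uses the form of the update only through the first. It
therefore applies to any recursion that is driven by a uniformly ergodic chain
and satisfies the two bounds of Lemma~\ref{lem:update}. Like the original
theorem, the result concerns the exact recursions at fixed parameters, and
their Monte Carlo approximation requires a separate analysis.

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:proof}

Fix $(\theta,\phi)$ and write $S=S^\phi$ and $T=T^{\theta,\phi}$. Let $k$ be a
bounded measurable function on $\Wsp$. With either of the usual normalizations
of the total variation norm, Assumption~\ref{ass:erg} gives
$\|S^nk-\pi k\|_\infty\le2\alpha^n\|k\|_\infty$ for $n\ge1$, and this bound is
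trivial for $n=0$. Hence
\begin{equation}
\label{eq:mix}
\osc(S^nk)\le4\alpha^n\|k\|_\infty,\qquad n\ge0 .
\end{equation}

The first lemma concerns one update of the statistics.

\begin{lemma}
\label{lem:update}
For all $a\in\Asp$, $y\in\Ysp$ and $\tau,\tau'\in\Hsp$,
\[
N\bigl(F_{a,y}(\tau)-F_{a,y}(\tau')\bigr)\le\rho\,N(\tau-\tau')
\qquad\text{and}\qquad
N\bigl(F_{a,y}(0)\bigr)\le B .
\]
\end{lemma}

\begin{proof}
We drop the subscripts $a$ and $y$. By \eqref{eq:F}, $F(\tau)=L\tau+F(0)$,
where
\[
L(h,u,v)\eqdef\bigl(Qh,\;Qu+Q(\sigma h),\;Qv\bigr),
\qquad
F(0)=\bigl(Q\ell,\;Q(\sigma\ell),\;Q(\nabla_\theta\ell)\bigr).
\]
By Assumption~\ref{ass:mom} and the Cauchy--Schwarz inequality, the components
of $F(0)$ are bounded by $c$, $c^2$ and $c$. Thus
$N(F(0))\le2(\lambda c+c^2+c)=B$.

By \eqref{eq:Q} and Assumption~\ref{ass:pot},
$q^\phi(x,\xi)\ge\varepsilon\nu^\phi(\xi)$. We can therefore write
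$Q(x,\cdot)=\varepsilon\nu^\phi+(1-\varepsilon)R(x,\cdot)$ for a Markov kernel
$R$. Since averaging does not increase oscillations,
\[
\osc(Qk)=(1-\varepsilon)\osc(Rk)\le(1-\varepsilon)\osc(k),
\qquad k\in\{h,u,v\}.
\]
Next, \eqref{eq:score} and Assumption~\ref{ass:mom} give, for every $x$,
\[
|Q(\sigma h)(x)|
=\Bigl|\int\sigma(x,\xi)\{h(\xi)-h(x)\}\,Q(x,\rmd\xi)\Bigr|
\le c\osc(h).
\]
Together with the choice of $\lambda$, the last two displays yield
\[
N(L\tau)\le(1-\varepsilon)N(\tau)+2c\osc(h)
\le\Bigl(1-\varepsilon+\frac{2c}{\lambda}\Bigr)N(\tau)\le\rho\,N(\tau).
\]
As $L$ is linear, it remains to apply this to $\tau-\tau'$.
\end{proof}

The second lemma concerns one application of $T$ to the following set.

\begin{definition}
Let $\Kcl$ consist of the bounded measurable functions $f:\Zsp\to\rset$ such
that, with $f_0\eqdef f(\cdot,0)$,
\begin{itemize}
\item[(a)] $|f(w,\tau)-f(w,\tau')|\le N(\tau-\tau')$ for all $w,\tau,\tau'$;
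\item[(b)] $\osc(S^nf_0)\le D\alpha^n$ for all $n\ge0$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:kernel}
If $f\in\Kcl$, then $\rho^{-1}Tf\in\Kcl$.
\end{lemma}

\begin{proof}
The measure $S(w,\cdot)$ in \eqref{eq:T} does not depend on $\tau$. So (a) and
Lemma~\ref{lem:update} give
\[
|Tf(w,\tau)-Tf(w,\tau')|
\le\sup_{\tilde y}N\bigl(F_{a,\tilde y}(\tau)-F_{a,\tilde y}(\tau')\bigr)
\le\rho\,N(\tau-\tau'),
\]
which is (a) for $\rho^{-1}Tf$. To check (b), write $(Tf)_0=Sf_0+e$, where
\[
e(w)\eqdef\int\bigl\{f\bigl(\tilde w,F_{a,\tilde y}(0)\bigr)-f(\tilde w,0)\bigr\}
\,S(w,\rmd\tilde w).
\]
By (a) and Lemma~\ref{lem:update}, $\|e\|_\infty\le B$. Using (b) for $f$,
then \eqref{eq:mix}, and finally $4B\le(\rho-\alpha)D$, we get
\[
\osc\bigl(S^n(Tf)_0\bigr)
\le\osc(S^{n+1}f_0)+\osc(S^ne)
\le(\alpha D+4B)\,\alpha^n\le\rho D\alpha^n .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
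If $\|\varphi\|_\infty=0$ then $f=0$, so by scaling we may take
$\|\varphi\|_\infty=1$. Then $f\in\Kcl$. Indeed, (a) follows from
\eqref{eq:lip} and $\lambda\ge1$, while (b) follows from \eqref{eq:mix},
$\|f_0\|_\infty\le1$ and $D\ge4$. By Lemma~\ref{lem:kernel} and induction,
$\rho^{-t}T^tf\in\Kcl$ for every $t$.

Now go from $z=(w,\tau)$ to $z'=(w',\tau')$ through $(w,0)$ and $(w',0)$.
Applying (a) to the first and last moves, and (b) with $n=0$ to the middle
one, we find
\[
|T^tf(z)-T^tf(z')|\le\bigl\{N(\tau)+D+N(\tau')\bigr\}\rho^t .
\]
This is \eqref{eq:main1}.

By Lemma~\ref{lem:update}, $N(F_{a,\tilde y}(\tau))\le N(\tau)+B$. Hence
\eqref{eq:main1} gives, for every $s\ge0$,
\[
|T^{s+1}f(z)-T^sf(z)|
\le\int\bigl|T^sf\bigl(\tilde w,F_{a,\tilde y}(\tau)\bigr)-T^sf(z)\bigr|
\,S(w,\rmd\tilde w)
\le\bigl\{D+B+2N(\tau)\bigr\}\rho^s .
\]
Thus $T^tf(z)$ converges, and by \eqref{eq:main1} its limit does not depend on
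$z$. Summing the last display over $s\ge t$ proves \eqref{eq:main2}.
\end{proof}

\section{Discussion on Assumption~\ref{ass:erg} and on the limit kernel}
\label{app:discussion}

The two remarks below go beyond the original theorem and play no part in its
proof.

\paragraph{A weaker mixing condition.}
Assumption~\ref{ass:erg} is used only through \eqref{eq:mix}. The measure
$\pi$ may therefore depend on $\phi$. The bound $\alpha^t$ may also be relaxed
to $C\alpha^t$ with $C\ge1$, at the price of replacing $D$ by $CD$.

\paragraph{Representation by a probability measure.}
Suppose that $\Asp$ is a standard Borel space and that the $\sigma$-field on
$\Hsp$ is generated by the maps $\tau\mapsto\int\tau\,\rmd\mu$, where $\mu$
ranges over the probability measures on $\Xsp$. We use the classical backward
iteration \citep[see][]{DiF}. By Assumption~\ref{ass:erg}, $\pi S=\pi$, so
there is a stationary chain $(W_t)_{t\le0}$ with kernel $S$ and marginal
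$\pi$. Put
\[
\tau^{(n)}\eqdef F_{a_{-1},Y_0}\circ\dots\circ F_{a_{-n},Y_{1-n}}(0).
\]
Lemma~\ref{lem:update} gives $N(\tau^{(n+1)}-\tau^{(n)})\le B\rho^n$. For a
fixed $x_*\in\Xsp$, the functions $\tau^{(n)}-\tau^{(n)}(x_*)$ therefore
converge uniformly on $\Xsp$ to a random element $\tau^{(\infty)}$ of $\Hsp$,
and $N(\tau^{(n)}-\tau^{(\infty)})\to0$. For $f\in\lip$, we deduce from
\eqref{eq:lip}, dominated convergence and \eqref{eq:main2} that
\[
\mathbb{E}\bigl[f(W_0,\tau^{(\infty)})\bigr]
=\lim_{n\to\infty}\mathbb{E}\bigl[f(W_0,\tau^{(n)})\bigr]
=\lim_{n\to\infty}\int T^nf(w,0)\,\pi(\rmd w)
=\Pi^{\theta,\phi}f .
\]
So $\Pi^{\theta,\phi}$ acts on $\lip$ by integration against the law of
$(W_0,\tau^{(\infty)})$. We do not claim that this law is invariant for $T$ on
all of $\mathcal{Z}$, since functions in $\lip$ do not detect constants added
to $h$, $u$ or $v$.

\end{document}
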